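# On Finding Polynomial-Size First-Order Sentences of Minimal Quantifier Rank for Ordered Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-order logic over nonempty finite strings with the linear order on positions, with or without successor and constants for the endpoints. We show that, given a sample of classified strings, a consistent sentence of minimal quantifier rank can be written out in polynomial time, without sharing subformulas. This solves a problem left open by Rocha, Martins and Ferreira, who treated strings with successor but no order. More generally, the $k$-Hintikka formula of a string $u$ is equivalent, over strings, to a sentence of quantifier rank at most $k$ and size polynomial in $|u|$. The polynomial depends neither on $k$ nor on the alphabet. The usual composition method gives only quasi-polynomial bounds for both problems.

## 1 Introduction

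Given positive and negative strings, we want a first-order sentence that explains the classification and nests its quantifiers as little as possible. Table 1 shows a small sample.

| String | Class |
|---|---|
| $cabc$ | positive |
| $cbac$ | negative |
| $cccacccbccc$ | positive |
| $cccbcccaccc$ | negative |

*Table 1*

Let variables range over positions, and let $P_a(x)$ say that position $x$ carries the letter $a$. The sample is described by
$$\exists x\,\exists y\,(P_a(x)\wedge x<y\wedge P_b(y)).$$
This sentence has quantifier rank 2 however long the blocks of $c$'s become. With successor in place of the order, the necessary rank grows with the blocks.

Kaiser [10] introduced the problem of finding a consistent sentence of minimal quantifier rank for arbitrary finite structures. In that generality, even deciding whether a given rank suffices is PSPACE-complete [14]. Rocha, Martins and Ferreira [15] presented a polynomial-time algorithm for strings with successor, based on the analysis of Ehrenfeucht–Fraïssé (EF) games in [13]. They left open the case of the linear order, where first-order logic defines the star-free languages [12].

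For ordered strings, the difficulty lies in the size of the sentence. The rank-$(k+1)$ type of a string is determined by the letters at its positions together with the rank-$k$ types of the prefixes and suffixes around them. This classical composition argument computes the minimal rank $k$ in polynomial time, and it gives a sentence as a polynomial-size graph of shared subformulas. Unfolding the graph gives size $n^{O(k)}$ for strings of length $n$, and $k$ can be about $\log_2 n$. We know of no earlier bound better than $n^{O(\log n)}$.

We prove the following for nonempty strings, over any vocabulary consisting of the order, the letter predicates, and any of successor, $\min$ and $\max$.

1. Let $k$ be the least rank that separates two strings of length at most $n$. They are separated by a sentence of rank $k$ and size $O((64/\varepsilon)^k n^{1+\varepsilon})$, for every $0<\varepsilon\le 1$. In particular, size $O(n^8)$ suffices (Theorem 3).
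2. A sentence of minimal quantifier rank consistent with a sample can be written out in polynomial time (Theorem 4).
3. For every string $u$ and every $k$, one can write out in polynomial time a sentence of rank at most $k$ that holds in exactly the strings agreeing with $u$ on all sentences of rank at most $k$ (Theorem 5).

The algorithm of [15] avoids Hintikka formulas because of their size. The third result shows that, over ordered strings, they can be made small at no cost in rank.

The proof works on intervals of doubling length. For each interval it builds a small formula that rejects the positions easily told apart from a given position. The main lemma shows that any remaining difference among the surviving positions is witnessed by a formula whose truth value changes only once along them. A bounded number of such formulas therefore suffices at each doubling.

In related settings, unfolding cannot be made cheap. Modal formulas of minimal depth that distinguish two states can be computed in polynomial time with sharing [11], but distinguishing formulas may need exponential size without it [6]. With a bounded number of variables, first-order logic has an exponential gap between quantifier depth and number of quantifiers [18]. For binary strings of length $n$, Carmosino et al. [3] separate any two with $\log_2 n+O(1)$ quantifiers. This is essentially optimal in the worst case, but it can far exceed the minimal rank of a particular pair. EF games for a limited order relation are solved in [4], and the growth of the rank needed to classify all strings up to a given length is studied in [1].

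Several of our tools come from earlier work. Lemma 3 is a rank-preserving version of the quantifier elimination of Bollig, Fortin and Gastin [2] and Fortin [7]. Our walks are relatives of turtle programs [16] and rankers [19]. Definition 2 resembles the specifying sets of exact learning [9], and we borrow its name from [15]. Theorem 5 follows the pattern of Scott sentences [17]. The main new ingredients are Lemmas 4 and 5.

Section 2 fixes notation. Section 3 constructs the distinguishability formulas. Section 4 gives the algorithm and the main theorems, and Section 5 concludes.

## 2 Formal Languages and EF Games on Ordered Strings

All strings are nonempty, and the finite alphabet $\Sigma$ may be part of the input. We identify a string of length $n$ with the structure on $\{1,\dots,n\}$ that has the order $<$ and the predicates $P_a$, $a\in\Sigma$. The vocabulary may also contain any of the successor relation $\mathit{succ}$ and the constants $\min$ and $\max$. Our results hold for each of these choices.

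The *rank* of a formula is the nesting depth of its quantifiers. Its *size* is its number of symbols when written out in full. We count $\top$ as atomic. A formula *separates* two objects if it holds for exactly one of them. A *sample* $S=(P,N)$ is a pair of disjoint finite sets of strings, and a sentence is *consistent* with $S$ if it holds throughout $P$ and fails throughout $N$. If $P$ or $N$ is empty, then $\neg\top$ or $\top$ is consistent, so we assume both are nonempty.

We write $(u,\bar a)\equiv_r(v,\bar b)$ if the two tuples satisfy the same formulas of rank at most $r$. For single positions we omit the strings. The $r$-*Hintikka formula* of $u$ is the standard sentence defining the $\equiv_r$-class of $u$. We use EF games in the following form [5, Chapter 2].

**Theorem 1 (Ehrenfeucht, Fraïssé).** *We have $(u,\bar a)\equiv_{r+1}(v,\bar b)$ if and only if every position $c$ of $u$ has a position $d$ of $v$ with $(u,\bar ac)\equiv_r(v,\bar bd)$, and every position $d$ of $v$ has such a position $c$ of $u$.*

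For $u\ne v$, let $\mathit{EFsim}(u,v)$ be the least $r$ with $u\not\equiv_r v$. Put $k_0(n)=\lceil\log_2(n+1)\rceil+1$. The next fact is well known.

**Lemma 1.** *If $k\ge k_0(|u|)$ and $v\equiv_k u$, then $v=u$.*

*Proof.* Consider the segment strictly between two variables, where either variable may be replaced by an end of the string. We claim that "this segment is $s$" has rank at most $k$ whenever $|s|<2^{k-1}$. Rank 1 expresses that the segment is empty. Otherwise, quantify its middle position and describe the two sides, each of length less than $2^{k-2}$. Apply the claim to the whole of $u$. ∎

A *labelled order* is a finite nonempty linear order with finitely many arbitrary unary predicates, and with $\mathit{succ}$ if the vocabulary has it. A string with constants becomes a labelled order when we add a predicate for each atomic formula that mentions a constant and has at most one variable. An atomic sentence becomes a predicate that holds everywhere or nowhere. Formulas $\psi(x_1,\dots,x_m)$ with $m\ge1$ translate in both directions with the same rank and, up to a constant factor, the same size. We therefore work with labelled orders in Section 3.

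## 3 Distinguishability Formulas

We first introduce a syntax that keeps exact track of rank. An *offset* is one of $\pm\frac12$ and $\pm\infty$, or $\pm\frac32$ when $\mathit{succ}$ is present. A *cut* is an element of $(\mathbb Z+\frac12)\cup\{\pm\infty\}$, so no cut is a position.

**Definition 1 (Walks and Tests).** An *$r$-walk* maps positions to cuts, and an *$r$-formula* is true or false at each position. A *$\theta$-position* is a position where $\theta$ holds.

- A $0$-walk is an offset $e$, which maps $x$ to $x+e$. An *atom* is $\top$ or a unary predicate. A $0$-formula is a boolean combination of atoms.

Now let $f,g$ be $r$-walks and let $\theta$ be an $r$-formula.

- $f\,\theta^{\rightarrow}g$ is an $(r+1)$-walk. It maps $x$ to $g(z)$, where $z$ is the least $\theta$-position above $f(x)$, and to $+\infty$ if there is none.
- $f\,\theta^{\leftarrow}g$ is an $(r+1)$-walk. It maps $x$ to $g(z)$, where $z$ is the greatest $\theta$-position below $f(x)$, and to $-\infty$ if there is none.
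- Every $r$-walk is also an $(r+1)$-walk.
- $\langle f,\theta,g\rangle$ is an *$(r+1)$-test*. It holds at $x$ if some $\theta$-position $z$ satisfies $f(x)<z<g(x)$.
- An $(r+1)$-formula is a boolean combination of atoms and $(r+1)$-tests.

In these clauses, $\theta^{\rightarrow}$ and $\theta^{\leftarrow}$ are *searches of level $r$*. The *weight* $\|\cdot\|$ of a formula or walk is the number of occurrences of atoms and tests in it, at all depths. We always cancel double negations.

**Example 1.** The $1$-walk $g=(+\frac12)P_b^{\rightarrow}(-\frac12)$ leads to the cut just before the next $b$. The $2$-test $\langle+\frac12,P_a,g\rangle$ says that some $a$ occurs to the right with no $b$ in between.

Reading a walk from left to right gives its *itinerary* $e_0s_1e_1\cdots s_me_m$, an alternating list of offsets and searches. We call these its *instructions*. Evaluating the walk at a position produces a *run* through this list. If no search fails, every instruction is executed, and the value depends only on the itinerary. A failed search produces an infinite cut, and the run skips to a later search or to the end. Where it resumes depends only on the walk and on which search failed. Hence two runs in the same labelled order that obtain the same result from an instruction coincide from then on. We say that they *merge*.

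**Lemma 2.**

1. *Every walk is nondecreasing. An $r$-walk has at most $2^{r-1-\ell}$ searches of each level $\ell<r$ in its itinerary.*
2. *An $r$-formula $\varphi$ translates into a first-order formula with three variables, rank at most $r$ and size $O(\|\varphi\|)$.*
3. *In the itinerary of an $r$-walk, delete any searches, replace each remaining search of level $\ell$ by a search for any $\ell$-formula, and fill in the offsets arbitrarily. The result is the itinerary of an $r$-walk in which no level has decreased.*

*Proof.* Part 1 follows directly by induction.

For part 2, the relation $x+e<y$ is quantifier-free for each offset $e$. By monotonicity,
$$
\begin{aligned}
(f\theta^{\rightarrow}g)(x)<y&\iff\exists z\,\big(f(x)<z\wedge\theta(z)\wedge g(z)<y\big),\\
(f\theta^{\leftarrow}g)(x)<y&\iff\forall z\,\big(f(x)<z\vee\neg\theta(z)\vee g(z)<y\big),\\
\langle f,\theta,g\rangle(x)&\iff\exists z\,\big(f(x)<z\wedge\theta(z)\wedge\neg(g(x)<z)\big).
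\end{aligned}\tag{1}
$$
Each constituent occurs once on the right and has at most two free variables.

For part 3, use induction on a walk $f\,s\,g$. If $s$ remains, treat $f$ and $g$ separately. Suppose $s$ is deleted. If one of $f,g$ has no remaining search, apply the induction hypothesis to the other. Otherwise, promote the first remaining search of $g$ to the place of $s$, and apply the hypothesis to the two sides. ∎

We name walks obtained from part 3 by their itineraries. Whenever we rely on the value of such a walk, no search before its last one fails, so the bracketing does not matter.

Given sets $\Delta_\ell$ of $\ell$-formulas, call a walk a *$\Delta$-walk* if each search of level $\ell$ in its itinerary uses a member of $\Delta_\ell$. A *$\Delta$-test* is a test $\langle f,\theta,g\rangle$ in which, for some $\ell$, we have $\theta\in\Delta_\ell$ and both $f$ and $g$ are $\ell$-walks and $\Delta$-walks.

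**Lemma 3.** *Let $\psi(x_1,\dots,x_m)$, $m\ge1$, be a first-order formula of rank at most $r$.*

1. *Over labelled orders, $\psi$ is equivalent to a boolean combination of $r$-formulas at the $x_i$ and comparisons $f(x_i)<x_j$, where $i\ne j$ and $f$ is an $r$-walk. In particular, the $\equiv_r$-class of a tuple is determined by the $\equiv_r$-classes of its pairs.*
2. *Fix $u,v$. Suppose that, for each $\ell<r$, every $\equiv_\ell$-class of positions of $u$ and $v$ is defined there by a member of $\Delta_\ell$. Then, on $u$ and $v$, the combination can be formed from atoms, $\Delta$-tests and comparisons with $\Delta$-walks.*

*Proof.* Define the dual of a walk by $e^*=-e$, $(f\theta^{\rightarrow}g)^*=g^*\theta^{\leftarrow}f^*$ and $(f\theta^{\leftarrow}g)^*=g^*\theta^{\rightarrow}f^*$. Induction using (1) gives
$$y<f(x)\iff f^*(y)<x.\tag{2}$$

We use induction on $r$. Order, equality and successor are boolean combinations of relations $x_i+e<x_j$, which settles $r=0$. For the step from $r$ to $r+1$, disjunctive normal form reduces the task to eliminating $\exists z$ from a conjunction of an $r$-formula $\theta(z)$ and possibly negated comparisons involving $z$.

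By (2), each of these comparisons is a lower bound $f(x_i)<z$ or an upper bound $z<g(x_j)$. Add the trivial bounds $x_1-\infty$ and $x_1+\infty$. Considering the greatest lower bound and the least upper bound, we see that a suitable $z$ exists if and only if there is a $\theta$-position between every lower bound $f(x_i)$ and every upper bound $g(x_j)$. For $i=j$ this condition is the test $\langle f,\theta,g\rangle$ at $x_i$. For $i\ne j$ it is $(f\theta^{\rightarrow}g^*)(x_i)<x_j$, by (1) and (2).

For part 2, first replace $\theta$ by a disjunction of members of $\Delta_r$, which is possible by Lemma 2(2), and distribute $\exists z$ over it. ∎

For the rest of this section, fix labelled orders $u,v$ with at most $n$ positions each, and a number $k$. We regard their sets of positions as disjoint. Let $J=\lceil\log_2n\rceil$. For $0<\varepsilon\le1$, $r\le k$ and $j\le J$, put
$$K=16/\varepsilon,\qquad C=4K,\qquad b_{r,j}=C^r\,2^{(1+\varepsilon)j}.$$
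No procedure below inspects $\varepsilon$ or a weight, so our bounds hold for all $\varepsilon$ at once. *Efficiently* means in time polynomial in $2^k$, the sizes of $u$ and $v$, and the sizes of the formulas supplied.

We maintain a finite set $\Phi_{r,j}$ of $r$-formulas of weight at most $b_{r,j}$, which contains $\top$ and is closed under negation. Write $x\sim_{r,j}x'$ if the two positions agree on $\Phi_{r,j}$. A formula is *new* if, for some $r$ and $j$, it is an $r$-formula of weight at most $b_{r,j}$ that separates two $\sim_{r,j}$-equivalent positions. Each procedure will either succeed or find a new formula. In the second case, the algorithm of Section 4 enlarges $\Phi_{r,j}$ and starts again.

For a fixed $j$, call a walk *light* if each search of level $\ell$ in its itinerary has weight at most $2Kb_{\ell,j}$. Call an $r$-test $\langle f,\theta,g\rangle$ *light* if $f$ and $g$ are light and $\|\theta\|\le2Kb_{r-1,j}$. By Lemma 2(1), summing over the searches of an $(r-1)$-walk gives
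$$\sum_{s}2Kb_{\mathrm{level}(s),j}\le2K\sum_{\ell\le r-2}2^{r-2-\ell}b_{\ell,j}\le b_{r-1,j}.\tag{3}$$
Hence a light $r$-test has weight at most $(2K+3)b_{r-1,j}\le b_{r,j}$.

**Definition 2 (Distinguishability Formulas).** Let $R$ be an interval of $u$ or $v$, and let $y$ be any position of $u$ or $v$. An *$(r,j)$-distinguishability formula for $y$ and $R$* is an $r$-formula $\delta$ such that:

- $\|\delta\|\le Kb_{r,j}$;
- $\delta$ holds at $y$;
- every $\delta$-position of $R$ is $\sim_{r,j}$-equivalent to $y$.

To prepare the main lemma, fix $j$ and an interval $R$ of $w\in\{u,v\}$. Suppose we have $(\ell,j)$-distinguishability formulas $\delta_{\ell,y}$ for $y$ and $R$, for all $\ell\le k$ and all $y$. We omit the index $j$ until the end of Lemma 4. Let
$$\Theta_m=\{\delta_{m,y}\wedge\psi : y\text{ a position},\ \psi\in\Phi_m\}.$$
Its members have weight at most $2Kb_m$.

**Definition 3.** A position $z$ of $w$ is *$\ell$-familiar* if, for every $m\le\ell$, each member of $\Theta_m$ that holds at $z$ also holds somewhere in $R$. A set $X$ of positions of $w$ is *$r$-homogeneous* if its members are pairwise $\sim_r$-equivalent and, when $r\ge1$, all positions from $\min X$ to $\max X$ are $(r-1)$-familiar. A formula is *monotone on $X$* if its truth value changes at most once as $X$ is read from left to right.

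**Lemma 4.** *Let $r\le k$, let $X$ be $r$-homogeneous, and let an $r$-formula $\varphi$ separate two members $x_1<x_2$ of $X$. We can efficiently find either a new formula, or an $r$-formula of weight at most $\|\varphi\|+b_r$ that separates $x_1,x_2$ and is monotone on $X$.*

The idea is that a light walk can keep members of $X$ apart only while it moves through familiar positions. If a walk sends all of $X$ to one cut, then any test with that walk as an endpoint is already monotone.

*Proof.* We use induction on $r$, and we stop as soon as a new formula appears. One of the atoms or tests composing $\varphi$ separates $x_1,x_2$. An atom that does so is new, which settles $r=0$. So assume that $r\ge1$ and that $\varphi$ is an $r$-test.

All walks below are $(r-1)$-walks. All our notions are symmetric under reversing the order, which negates offsets, exchanges the directions of searches and exchanges the two walks of a test. We use this to omit mirror-image cases.

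A light $r$-test that is not constant on $X$ is new. By evaluating each test to which we apply it, we may therefore use:

**(H)** *A light $r$-test is constant on $X$.*

For $\ell<r$, let $G_\ell$ be the largest interval of $\ell$-familiar positions that contains $X$. Put $G=G_{r-1}$, so that $G\subseteq G_\ell$. A cut *lies in $G$* if it is within $\frac12$ of a position of $G$. The induction hypothesis gives:

**(T)** *Let $\ell<r$ and $\zeta=\delta_{\ell,y}$. Suppose an $\ell$-formula $\eta$ separates two $\zeta$-positions $p<q$ of $G_\ell$. Then there are a cut $t$ with $p<t<q$ and $\ell$-formulas $\zeta^-,\zeta^+$ of weight at most $\|\eta\|+2Kb_\ell$ that define, within $G_\ell$, the $\zeta$-positions below $t$ and above $t$, respectively.*

To see this, let $Y$ be the set of $\zeta$-positions of $G_\ell$. If some $\psi\in\Phi_\ell$ separated two members of $Y$, then $\zeta\wedge\psi$ and $\zeta\wedge\neg\psi$ would both hold somewhere in $R$, contrary to Definition 2. So $Y$ is $\ell$-homogeneous. Apply the induction hypothesis to $Y$ and $\eta$, and conjoin $\zeta$ with the resulting formula and with its negation.

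**Claim 1.** *If a light walk is not constant on $X$, then all positions and cuts in its runs from $X$ lie in $G$. In particular, no search fails.*

Let $a=\min X$ and $a'=\max X$. By monotonicity, the runs from $a$ and $a'$ never merge. We use induction along the itinerary. The results for the other members of $X$ lie between those for $a$ and $a'$.

Suppose the initial part $h$ gives cuts $h(a)<h(a')$ in $G$, and the next instruction is $\zeta^{\rightarrow}$. By (H) for $\langle h,\zeta,+\infty\rangle$, the search succeeds for all of $X$ or for none of it. The runs do not merge, so it succeeds, with results $p<p'$ for $a,a'$. Since $p\ne p'$, we have $p<h(a')$. Thus all positions in $(h(a),p]$ belong to $G$.

Let $z\in(h(a'),p']$ be a position, and let $\chi\in\Theta_m$, $m<r$, hold at $z$. The light test $\langle h,\chi,h\zeta^{\rightarrow}(+\frac12)\rangle$ holds at $a'$, hence at $a$. So $\chi$ holds somewhere in $G$, and therefore somewhere in $R$. Every such $z$ is thus $(r-1)$-familiar, and $p'\in G$.

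Now suppose the initial part $h$, possibly empty, gives positions $p<p'$ in $G$, and the next instruction is an offset. The offset is finite, because the runs do not merge. For $\pm\frac12$ there is nothing to prove. For $+\frac32$, note that $p+1\in G$ and apply (H) to the tests $\langle h(+\frac12),\chi,h(+\frac32)\rangle$. Taking $\chi=\top$ shows that $p'+1$ is a position, and taking $\chi\in\Theta_m$, $m<r$, shows that it is $(r-1)$-familiar. This proves Claim 1.

Call a walk $g$ *clamped* if there are a light walk $\hat g$ and $A\le B$ in $\mathbb R\cup\{\pm\infty\}$ such that
$$g(x)=\min(B,\max(A,\hat g(x)))\qquad(x\in X).\tag{4}$$
Light walks are clamped. If a clamped walk $g$ is not constant on $X$, then $A<\hat g(\max X)$ and $B>\hat g(\min X)$. Hence
$$\hat g(\min X)\le g(x)\le\hat g(\max X)\qquad(x\in X),\tag{5}$$
and these cuts lie in $G$ by Claim 1.

**Claim 2.** *Let $\langle f,\theta,g\rangle$ be any $r$-test that separates $x_1,x_2$, with $f$ light. Suppose that $g$ is light, or that $g$ is clamped and $g(x_1)=g(x_2)$. Then there is an $(r-1)$-formula $\theta'$ of weight at most $\|\theta\|+2Kb_{r-1}$ such that $\langle f,\theta',g\rangle$ separates $x_1,x_2$ and is monotone on $X$.*

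If $f$ or $g$ is constant on $X$, the intervals $(f(x),g(x))$ only grow or only shrink along $X$, and we take $\theta'=\theta$. Otherwise, all positions in these intervals belong to $G$.

One of the intervals for $x_1,x_2$ contains a $\theta$-position $z$. The other, call it $I$, contains none. Let $\zeta=\delta_{r-1,z}$. If $I$ has no $\zeta$-position, put $\theta'=\zeta$ and $t=+\infty$.

Otherwise, let $z'$ be the $\zeta$-position of $I$ closest to $z$. We may assume $z<z'$. This is automatic if $g(x_1)=g(x_2)$, and if both walks are light it holds after a reversal. Apply (T) to $\theta$ and $z<z'$, and put $\theta'=\zeta^-$.

In both cases $\langle f,\theta',g\rangle$ separates $x_1,x_2$. Let $F(x)$ be the least $\zeta$-position above $f(x)$, or $+\infty$ if there is none. For $x\in X$, the test holds exactly when $F(x)<\min(t,g(x))$. The function $\min(t,g)$ again has the form (4), say with bounds $A',B'$. So the test says
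$$F(x)<B'\ \wedge\ \big(F(x)<A'\ \vee\ F(x)<\hat g(x)\big).$$
The last comparison is the light test $\langle f,\zeta,\hat g\rangle$, which is constant on $X$ by (H). What remains compares the nondecreasing function $F$ with a constant. This proves Claim 2.

**Claim 3.** *Let $f$ be one of the two walks of $\varphi$. We can find either a formula as required by the lemma, or a walk $f'$ with $\|f'\|\le\|f\|+b_{r-1}$ and the following properties.*

- *(a) If $f(x_1)\ne f(x_2)$, then $f'$ is light and agrees with $f$ at $x_1,x_2$.*
- *(b) If $f(x_1)=f(x_2)=c$, then either $f'$ is clamped and agrees with $f$ at $x_1,x_2$, or $f'$ has a constant value $c'$ on $X$ that satisfies*
$$c'=c\quad\text{or}\quad\max G<c'\le c\quad\text{or}\quad c\le c'<\min G.$$

We follow the runs of $f$ from $x_1$ and $x_2$ and edit the itinerary using Lemma 2(3). The weight of a search of level $\ell$ will grow by at most $2Kb_\ell$, so (3) gives the bound on $\|f'\|$.

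*Before the runs merge.* We keep the offsets and make the searches light. Suppose the part already read has been replaced by a light walk $h$ with the same values $p_1<p_2$ at $x_1,x_2$. These cuts lie in $G$ by Claim 1.

Let the next search be $\eta^{\rightarrow}$, of level $\ell$, with results $q_1<q_2$, where $q_2=+\infty$ is allowed. Then $p_1<q_1<p_2$. Let $\zeta=\delta_{\ell,q_1}$, let $z_i$ be the least $\zeta$-position above $p_i$, and put $h^\pm=h\zeta^{\rightarrow}(\pm\frac12)$. Since $z_1\le q_1<p_2$, the light walk $h^+$ is not constant on $X$. By Claim 1, its runs from $X$ stay in $G$, so $z_2$ exists and belongs to $G$. There are three cases.

- Suppose $z_1<q_1$. Then $\eta$ separates these two $\zeta$-positions, and (T) gives $t$ and $\zeta^-$ with $z_1<t<q_1<z_2$. On $X$, the test $\langle h,\zeta^-,h^+\rangle$ says that the first $\zeta$-position above $h(x)$ is below $t$. It is monotone and separates $x_1,x_2$.
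- Suppose $z_1=q_1$ and $z_2\ne q_2$. If $q_2<z_2$, then $\langle h,\eta,h^-\rangle$ separates $x_1,x_2$. If $q_2>z_2$, then $\langle h,\eta,h^+\rangle$ does. Claim 2 makes this test monotone.
- Suppose $z_1=q_1$ and $z_2=q_2$. Replace $\eta$ by $\zeta$ and continue.

In the first two cases, the test has weight at most $1+\|\eta\|+(2K+2)b_{r-1}\le\|\varphi\|+b_r$, as the lemma requires. If only the third case occurs and the runs never merge, we obtain (a).

*From the instruction at which the runs merge.* Suppose first that the common run contains an infinite cut. Start $f'$ with the last such cut as its offset, and append the rest of the itinerary. This walk has the constant value $c$. We may therefore assume that all cuts of the common run are finite.

We maintain a clamped walk $h$ that replaces the part already read, agrees with that part at $x_1,x_2$, and has no failed search on $X$. Its light walk $\hat h$ is also obtained by editing that part. Initially $h=\hat h$ is the walk constructed above. If $h$ becomes constant on $X$, append the remaining instructions unchanged, which gives (b). Otherwise its values on $X$ lie in $G$. Let the next search be $\eta^{\rightarrow}$, of level $\ell$, with common result $q$.

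*Case 1: $q\notin G_\ell$.* The position $d=\max G_\ell+1$ satisfies $d\le q$ and is not $\ell$-familiar. So some $\gamma\in\Theta_m$, $m\le\ell$, holds at $d$ and nowhere in $R$. It then holds nowhere in $G_\ell$, and $(+\frac12)\gamma^{\rightarrow}$ leads from every $x\in X$ to $d$.

Consider the first search of the common run, from the present one on, whose result is at most $d$. Note that a finite offset takes a position above $d$ to a cut that is at least $d-\frac12$.

- If there is no such search, then $c\ge d-\frac12$. Take $f'=(+\frac12)\gamma^{\rightarrow}(-\frac12)$, whose value is $c'=d-\frac12>\max G$.
- If its result is $d$, replace the itinerary up to and including that search by $(+\frac12)\gamma^{\rightarrow}$.
- If its result is below $d$, it is a later search going left from a cut that is at least $d-\frac12$. It has the same result from $d-\frac12$. Replace everything before it by $(+\frac12)\gamma^{\rightarrow}(-\frac12)$.

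Each time, $\gamma^{\rightarrow}$ takes the place of the present search of level $\ell$, so Lemma 2(3) applies. The resulting walk is constant on $X$ and satisfies (b).

*Case 2: $q\in G_\ell$.* Let $\zeta=\delta_{\ell,q}$, and let $\nu(s)$ be the least $\zeta$-position above $s$, or $+\infty$ if there is none. By (5), $\hat h(\min X)<q$. So (H) for $\langle\hat h,\zeta,+\infty\rangle$ shows that $\nu(\hat h(x))$ is finite for all $x\in X$.

We check that $\nu(h(x))\in G_\ell$ for all $x\in X$. This is clear if $h(x)<q$. If $h(x)>q$, then (5) gives $\hat h(\min X)<q<\hat h(\max X)$. Hence $\hat h\zeta^{\rightarrow}(+\frac12)$ is not constant on $X$. Claim 1 puts $\nu(\hat h(\max X))$ in $G$, and therefore $\nu(h(x))\in G$ as well.

If $\nu(h(x_1))=q$, replace $\eta$ by $\zeta$. The new search has the result $\nu(h(x))$.

Otherwise, the last $\zeta$-position below $q$ lies above $h(x_1)$, so it belongs to $G_\ell$ and fails $\eta$. Apply (T) to this position and $q$, and replace $\eta$ by $\zeta^+$. The new search has the result $\max(q,\nu(h(x)))$.

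Either way, the result is $q$ at $x_1$ and $x_2$. Append the next offset $e$. The nondecreasing map $\nu$ commutes with $\min$ and $\max$, and taking a maximum with $q$ preserves the form (4). So the extended walk is clamped, with light walk $\hat h\zeta^{\rightarrow}e$, and we can continue. At the end of the itinerary we have (b). This proves Claim 3.

*Conclusion of the proof.* Write $\varphi=\langle f,\theta,g\rangle$. Since $\varphi$ separates $x_1,x_2$, one of its walks takes different values there. By symmetry, let it be $f$. Apply Claim 3 to both walks. Unless it gives the required formula directly, we obtain $f'$ and $g'$. The walk $f'$ is light, and its values on $X$ lie in $G$.

If $g'$ falls under (a) or under the first alternative of (b), apply Claim 2 to $\langle f',\theta,g'\rangle$.

Otherwise $g(x_1)=g(x_2)=c$, and $g'$ has a constant value $c'$ on $X$. Then $\varphi$ holds at $x_1$ and fails at $x_2$. So there is no $\theta$-position in $(f(x_2),c)$, and there is a $\theta$-position $z<c$ with $f(x_1)<z<f(x_2)$. As $z\in G$, property (b) gives $z<c'\le c$. Therefore $\langle f',\theta,g'\rangle$ still separates $x_1,x_2$. It is monotone on $X$ because $g'$ is constant there.

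In both cases the weight is at most $\|\varphi\|+(2K+2)b_{r-1}\le\|\varphi\|+b_r$.

It remains to bound the time. A call makes at most one recursive call for each search of $f$ and $g$, and at most one at level $r-1$, always on subformulas of $\varphi$. The total number $T(r)$ of calls satisfies $T(0)=1$ and
$$T(r)\le1+T(r-1)+2\sum_{\ell\le r-2}2^{r-2-\ell}T(\ell),$$
so $T(r)\le4^r$. Each call evaluates polynomially many formulas, including the instances of (H) in the proof of Claim 1. Each formula can be evaluated bottom-up at all positions in polynomial time. ∎

An *interval of scale $j$* is a nonempty set of the form $\{x: i2^j<x\le(i+1)2^j\}$ of positions of $u$ or of $v$. Each of $u$ and $v$ is a single interval of scale $J$.

**Lemma 5.** *We can efficiently find either a new formula, or an $(r,j)$-distinguishability formula for $y$ and $R$ for all $r\le k$, all $j\le J$, all positions $y$ and all intervals $R$ of scale $j$.*

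*Proof.* We use induction on $j$. For $j=0$, let $R=\{x\}$. Take $\top$ if $x\sim_{r,0}y$, and otherwise a member of $\Phi_{r,0}$ that holds at $y$ and fails at $x$.

For $j\ge1$, the interval $R$ is a union of at most two intervals $R'$ of scale $j-1$. We treat each $R'$ separately and take the conjunction of the results. Let $\delta'$ be the $(r,j-1)$-distinguishability formula for $y$ and $R'$, and let $X$ be the set of $\delta'$-positions of $R'$. All positions of $R'$ are familiar with respect to $R'$. So $X$ is $r$-homogeneous with respect to $R'$ and the index $j-1$.

Divide $X$ into maximal blocks of consecutive members that are $\sim_{r,j}$-equivalent. At each border between blocks, some member of $\Phi_{r,j}$ separates the two adjacent members of $X$. Lemma 4 turns it into a formula of weight at most $b_{r,j}+b_{r,j-1}\le\frac32b_{r,j}$ that, within $X$, holds on exactly one side of the border. Negate this formula if necessary so that it holds at $y$. Say that the border *points* to the side on which the formula now holds.

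Take the block just before the first border that points left, or the last block if no border points left. The borders of this block, of which there are at most two, point towards it. Their formulas therefore reject all of $X$ outside the block. If the members of the block are not $\sim_{r,j}$-equivalent to $y$, one member of $\Phi_{r,j}$ that holds at $y$ rejects them all. Conjoin these at most three formulas with $\delta'$. If $X$ is empty, $\delta'$ alone suffices.

The total weight for both intervals $R'$ is at most
$$2\,(Kb_{r,j-1}+4b_{r,j})=(2^{-\varepsilon}K+8)\,b_{r,j}\le Kb_{r,j},$$
because $1-2^{-\varepsilon}\ge\varepsilon/2$. The construction makes polynomially many calls to Lemma 4. Taking $\varepsilon=1$ shows that all formulas involved have weight polynomial in $2^k$ and $n$. ∎

## 4 The Algorithm and Its Analysis

We first use the distinguishability formulas to define the classes of $\equiv_k$ exactly.

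**Theorem 2.** *Let $u,v$ be labelled orders with at most $n$ positions each, and let $k\ge0$. In time polynomial in $2^k$ and the sizes of $u,v$, we can compute for each position $y$ a $k$-formula $\sigma_y$ that holds at exactly the positions of $u$ and $v$ that are $\equiv_k$-equivalent to $y$. For every $0<\varepsilon\le1$, its weight is at most $2(64/\varepsilon)^{k+1}n^{1+\varepsilon}$.*

*Proof.* Start with $\Phi_{r,j}=\{\top,\neg\top\}$. Whenever a new formula is found, add it and its negation to the corresponding $\Phi_{r,j}$ and restart. Each restart strictly refines one of $(k+1)(J+1)$ partitions of at most $2n$ positions. So there are at most $2n(k+1)(J+1)$ restarts, and each $\Phi_{r,j}$ has $O(n)$ members.

Run Lemma 5. Let $\sigma_{r,y}$ be the conjunction of the $(r,J)$-distinguishability formulas for $y$ and the whole of $u$, and for $y$ and the whole of $v$. It has weight at most $2Kb_{r,J}$. It holds at $y$, and hence throughout the $\equiv_r$-class of $y$. It holds only at positions that are $\sim_{r,J}$-equivalent to $y$. Thus it defines the $\equiv_r$-class of $y$ provided that
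$$x\sim_{r,J}x'\ \Longrightarrow\ x\equiv_rx'.\tag{6}$$

For $r=0,\dots,k$ in turn, we either verify (6) or find a new formula. Suppose (6) holds for all $\ell<r$, and put $\Delta_\ell=\{\sigma_{\ell,y}: y\text{ a position}\}$. By Lemma 3(2), any two positions with $x\not\equiv_rx'$ are separated by an atom or a $\Delta$-test. Such a test is light, so it has weight at most $b_{r,J}$. If also $x\sim_{r,J}x'$, the atom or test is new. It remains to search the $\Delta$-tests efficiently.

For each $\ell<r$, tabulate all quadruples $(x,x',f(x),f(x'))$ in which $x,x'$ are positions and $f$ is both an $\ell$-walk and a $\Delta$-walk. Keep one witnessing walk for each quadruple. There are $O(n^4)$ quadruples, and the table for $\ell=0$ is immediate.

To obtain the next table, keep the old entries and combine each entry $(x,x',c,c')$ with each search for a member of $\Delta_\ell$. If the search gives positions $z,z'$, continue with every entry that begins with $z,z'$. If it fails in a coordinate, record the infinite value there and use an arbitrary position for that coordinate in the lookup.

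The truth values of $\langle f,\theta,g\rangle$ at $x,x'$ depend only on $\theta$ and the quadruples of $f$ and $g$. So the tables yield a separating $\Delta$-test whenever one exists.

When no further restart occurs, put $\sigma_y=\sigma_{k,y}$. Its weight is at most $2KC^k(2n)^{1+\varepsilon}\le2C^{k+1}n^{1+\varepsilon}$. ∎

From now on we return to strings, and we regard $\sigma_y$ as a first-order formula in their original vocabulary.

> **Algorithm 1**
>
> **Input:** a sample $S=(P,N)$.
>
> 1. For each $u\in P$ and $v\in N$, find a sentence that separates them:
>    - If an atomic sentence does, take it.
>    - Otherwise, for $r=0,1,2,\dots$, compute the formulas $\sigma_y$ of Theorem 2 for $u,v$ and rank $r$. Stop as soon as some sentence $\exists x\,\sigma_y(x)$ separates $u$ and $v$, and take it.
> 2. Let $\varphi_{u,v}$ be this sentence or its negation, whichever holds in $u$.
> 3. **Return** $\varphi_S=\bigvee_{u\in P}\bigwedge_{v\in N}\varphi_{u,v}$.

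**Example 2.** Take $u=cabc$ and $v=cbac$ from Table 1, with only the order and the letter predicates. The two strings contain the same letters, so the round $r=0$ finds nothing. For $r=1$, the class of the second position of $u$ is defined on these strings by $P_a\wedge\langle+\frac12,P_b,+\infty\rangle$. This class does not meet $v$, so the loop stops. Quantifying this particular definition gives a sentence equivalent to the one in Section 1.

**Theorem 3.** *Let $u\ne v$ be strings of length at most $n$, and let $k=\mathit{EFsim}(u,v)$. The sentence $\varphi_{u,v}$ is computed in polynomial time, holds in $u$, fails in $v$, has rank $k$ and uses at most three variables. For every $0<\varepsilon\le1$, its size is*
$$O\big((64/\varepsilon)^k\,n^{1+\varepsilon}\big),$$
*with an absolute implied constant. In particular, its size is $O(n^8)$.*

*Proof.* If $k=0$, an atomic sentence separates the strings. Let $k\ge1$. No sentence of rank below $k$ separates them, so the loop does not stop before $r=k-1$. By Theorem 1, one of the strings has a position $y$ that is $\equiv_{k-1}$-equivalent to no position of the other. Then $\exists x\,\sigma_y(x)$ separates them, so the loop stops at $r=k-1$.

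Theorem 2 and Lemma 2(2) give the rank, the number of variables and the size. By Lemma 1, $k\le k_0(n)$, so $2^k=O(n)$. Hence the time is polynomial, and taking $\varepsilon=1$ gives size $O(n^8)$. ∎

**Theorem 4.** *Given a sample $S=(P,N)$ of ordered strings, Algorithm 1 returns in polynomial time a sentence that is consistent with $S$ and has minimal quantifier rank among all such sentences. If this rank is $k$ and all strings have length at most $n$, its size is $O(|P|\,|N|\,(64/\varepsilon)^kn^{1+\varepsilon})$ for every $0<\varepsilon\le1$.*

*Proof.* Each $u\in P$ satisfies its own disjunct. Each $v\in N$ fails the conjunct $\varphi_{u,v}$ of every disjunct. So $\varphi_S$ is consistent with $S$. Its rank is the maximum of $\mathit{EFsim}(u,v)$ over $P\times N$. Every consistent sentence separates a pair that attains this maximum, so none has smaller rank. The bounds on time and size follow from Theorem 3. ∎

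The formulas of Theorem 2 are guaranteed to be correct only on the structures for which they were built. To describe $u$ among all strings, we assert that these formulas obey the same extension rules as they do in $u$. This can be done within the available rank.

**Theorem 5.** *Given an ordered string $u$ of length $n$ and a number $k$, we can compute in polynomial time a sentence $H^k_u$ of rank at most $k$ and size $O(n^{13})$ such that, for every string $v$,*
$$v\models H^k_u\iff v\equiv_ku.$$

*Proof.* By Lemma 1, we may assume $k\le k_0(n)$. For each tuple $\bar a$ of at most three positions of $u$ and each $r\le k-|\bar a|$, we construct a formula $\tau^r_{\bar a}$ of rank at most $r$. It will define the $\equiv_r$-class of $\bar a$ among the tuples of $u$.

- For the empty tuple, take $\top$.
- For a single position, use Theorem 2 with two copies of $u$.
- For a pair $ab$, add a constant to the vocabulary. For each position $a'$, apply Theorem 2 to the expansions $(u,a)$ and $(u,a')$, and take the formula $\sigma_b$ for the position $b$ of $(u,a)$. Replace the constant by a fresh variable. The result has rank at most $r$, holds at $ab$, and fails at every pair $a'b'$ that is not $\equiv_r$-equivalent to $ab$. Let $\tau^r_{ab}$ be the conjunction of these formulas over all $a'$.
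- For a triple, take $\tau^r_{ab}(x,y)\wedge\tau^r_{ac}(x,z)\wedge\tau^r_{bc}(y,z)$. This is correct by Lemma 3(1).

For $|\bar a|\le2$, let $\alpha_{\bar a}(\bar x)$ be a quantifier-free formula that defines the $\equiv_0$-class of $(u,\bar a)$ over all strings. It has bounded size, because it needs to name only one letter for each variable and constant.

Let $H^k_u$ be the conjunction, over all tuples $\bar a$ with $|\bar a|\le\min(2,k)$, of the sentences
$$\forall\bar x\,\big(\tau^0_{\bar a}(\bar x)\to\alpha_{\bar a}(\bar x)\big)\tag{7}$$
and, for $1\le r\le k-|\bar a|$,
$$\forall\bar x\,\Big(\tau^r_{\bar a}(\bar x)\to\Big(\bigwedge_c\exists z\,\tau^{r-1}_{\bar ac}(\bar x,z)\ \wedge\ \forall z\bigvee_c\tau^{r-1}_{\bar ac}(\bar x,z)\Big)\Big),\tag{8}$$
where $c$ ranges over the positions of $u$. Each conjunct has rank at most $k$. Each holds in $u$, by the choice of the formulas $\tau$ and by Theorem 1. Therefore $v\equiv_ku$ implies $v\models H^k_u$.

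Conversely, let $v\models H^k_u$. We show by induction on $r$ that
$$v\models\tau^r_{\bar a}(\bar b)\ \Longrightarrow\ (v,\bar b)\equiv_r(u,\bar a)$$
whenever $\tau^r_{\bar a}$ is defined. Suppose first that $|\bar a|\le2$. For $r=0$, the implication is (7). For $r\ge1$, it follows from (8), the induction hypothesis for the tuples $\bar ac$, and Theorem 1. For triples, it follows from the case of pairs at the same rank and Lemma 3(1). Taking the empty tuple and $r=k$ gives $v\equiv_ku$.

With $\varepsilon=1$, each formula $\tau$ has size $O(64^kn^3)$. There are $O((k+1)n^2)$ conjuncts, each containing $O(n)$ such formulas. Since $2^k=O(n)$, the total size is $O((k+1)64^kn^6)=O(n^{13})$, and the construction takes polynomial time. ∎

Theorem 4 also has a consequence for grammatical inference, in Gold's model of identification in the limit from positive and negative data [8].

**Corollary 1.** *There is a learner with polynomial update time whose hypothesis is always a first-order sentence of minimal rank consistent with the data seen so far. On every correctly labelled enumeration of $\Sigma^+$ for a star-free language $L\subseteq\Sigma^+$, it converges to a sentence of minimal rank that defines $L$.*

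*Proof.* Keep the current hypothesis while it is consistent, and otherwise run Algorithm 1. Sentences with three variables can be evaluated in polynomial time, so each update takes time polynomial in the data seen. A retained hypothesis still has minimal rank, because adding examples cannot lower the minimum.

The language $L$ is first-order definable [12], say with least rank $q$. Every hypothesis has rank at most $q$. A discarded hypothesis is not equivalent to any later one, and there are only finitely many sentences of rank at most $q$ up to equivalence. So some hypothesis is never discarded. It defines $L$, and its rank is therefore $q$. ∎

## 5 Conclusions and Future Work

Over nonempty ordered strings, requiring the exact minimal quantifier rank is compatible with polynomial size and polynomial time. This holds both for fitting a sample and for describing the rank-$k$ theory of a single string. It settles the first of the two problems proposed at the end of [15].

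We have not tried to optimize the exponents, and our sentences need not have minimum size. The true worst-case size of a separating sentence of minimal rank remains to be determined. Lemma 4 relies on walks being nondecreasing maps on a line, so an extension to trees would need a further idea. The second problem of [15], which concerns monadic second-order logic, is not addressed here.
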